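# Counting the Bad Starting Points for the Extended Weber Location Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weiszfeld iteration for the extended Weber location problem with power $1\le q<2$ stops when it lands on a data point. We ask how many starting points one step can send onto a data point, and whether one can tell from the data that there are any. When the $m$ data points affinely span the space, we prove that every point has finitely many preimages. For each rational $q$, the largest possible number is $2^{\Theta(m)}$, even with unit weights, and for weighted data it is NP-hard to decide whether any starting point outside the data gets stuck. For all $q$, the set of bad starting points is closed and nowhere dense. For spanning data it is countable, and we give a sharp bound on the depth to which it can accumulate. The main tool is a concave maximization problem that places all preimages of a point on one analytic curve.

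## 1 Introduction

Let $X=\{\mathbf x_1,\dots,\mathbf x_m\}\subset\mathbb R^d$ be distinct data points, not all on one line, with weights $\xi_i>0$. For $1\le q<2$, the extended Weber location problem asks for the unique minimum point $\mathbf M$ of
$$C_q(\mathbf y)=\sum_{i=1}^m\xi_i\|\mathbf y-\mathbf x_i\|^q. \tag{1}$$
We write $s=2-q$, $\alpha=s/2$ and $\ell=\dim\operatorname{aff}X$. The data are *spanning* if $\ell=d$.

### 1.1 The Bad Starting Points

The $q$-th power Weiszfeld algorithm iterates the map
$$\mathbf T(\mathbf y)=\frac{\sum_i\xi_i\|\mathbf y-\mathbf x_i\|^{-s}\mathbf x_i}{\sum_i\xi_i\|\mathbf y-\mathbf x_i\|^{-s}}\quad(\mathbf y\notin X),\qquad \mathbf T(\mathbf x_i)=\mathbf x_i. \tag{2}$$

**Definition 1 (Bad Set).** $\mathcal B$ is the set of all $\mathbf y\in\mathbb R^d$ such that $\mathbf T^p(\mathbf y)\in X\setminus\{\mathbf M\}$ for some $p\ge0$.

Lai, Wu, Fang and Chen [2024] introduce a de-singularity step that leaves a non-optimal data point. Their algorithm uses this step exactly when it starts in $\mathcal B$. This suggests the following question.

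> For given data, from how many points can one step land on a data point, and can we tell whether this happens at all?

### 1.2 The Significance and Difficulty of the Question

To motivate their step, Lai et al. give a six-point example with a bad start. They also raise the possibility that $\mathcal B$ is dense in an open region, or in all of $\mathbb R^d$. Since $\mathcal B$ is built from iterated preimages, its size is governed by the equation $\mathbf T(\mathbf y)=\mathbf c$. For $\mathbf y\notin X$ this reads
$$\mathbf F(\mathbf y):=\sum_{\mathbf x_i\ne\mathbf c}\xi_i\|\mathbf y-\mathbf x_i\|^{-s}(\mathbf x_i-\mathbf c)=\mathbf 0. \tag{3}$$

These are $d$ equations in $d$ unknowns, but counting equations proves nothing, even for spanning data. Take $\mathbf c=\mathbf 0$, the points $2\mathbf e_j$ with weight $1$, and the points $\mathbf e_j/2$ with the negative weight $-2^q$, for $j=1,\dots,d$. On the unit sphere $\|\mathbf y-2\mathbf e_j\|=2\|\mathbf y-\mathbf e_j/2\|$, so (3) holds on the whole sphere. A finiteness proof must therefore use the positivity of the weights.

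### 1.3 Our Results

1. For spanning data, $\mathbf T$ is finite-to-one (Theorem 3).
2. $\mathcal B$ is always closed and nowhere dense. For spanning data it is countable, and the interior data points give a sharp bound on how deeply it accumulates (Theorems 4 and 6).
3. For each rational $q$, the largest number of preimages of a non-optimal data point, over spanning data, is $2^{\Theta(m)}$. The lower bound holds for every real $q\in[1,2)$ and with unit weights (Theorem 8).
4. For each rational $q$, deciding whether $\mathcal B\setminus X\neq\varnothing$ is NP-hard (Theorem 9).

All four results include the geometric median, $q=1$.

## 2 Related Works on Bad Starting Points

### 2.1 Convergence and Optimality

For a data point $\mathbf x_k$, let $D_q$ be $C_q$ without its $k$-th term. We use four published facts; see [Lai et al., 2024, Section 3] and, for $q=1$, also [Kuhn, 1973; Beck and Sabach, 2015].

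- **(F1)** $\mathbf T$ is continuous on $\mathbb R^d$.
- **(F2)** $C_q(\mathbf T(\mathbf y))\le C_q(\mathbf y)$ for all $\mathbf y$.
- **(F3)** An orbit of $\mathbf T$ that avoids $X$ converges to $\mathbf M$.
- **(F4)** $\mathbf x_k=\mathbf M$ if and only if $\|\nabla D_1(\mathbf x_k)\|\le\xi_k$ when $q=1$, or $\nabla D_q(\mathbf x_k)=\mathbf 0$ when $q>1$.

It is also immediate from (2) that $\mathbf T$ maps $\mathbb R^d\setminus X$ into the relative interior of $\operatorname{conv}X$.

### 2.2 Countability for $q=1$

Kuhn [1973] claimed that $\mathcal B$ is countable. Chandrasekaran and Tamir [1989] refuted this and conjectured that it holds inside $\operatorname{aff}X$. Brimberg [1995] proposed a proof, Cánovas, Cañavate and Marín [2002] gave counterexamples to its arguments, and Brimberg [2003] published a modified proof. Brimberg and Chen [1998] showed that the bad starts for sums of $\ell_p$ distances, $1\le p\le2$, have measure zero.

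We therefore do not claim countability or measure zero for $q=1$ as new, although Theorem 4 gives an independent proof. We know of no earlier quantitative bound on the number of preimages, and of no hardness result for their existence.

### 2.3 Encoding Sign Vectors on a Curve

Our lower bounds use the standard fact that an iterated quadratic map encodes all sign vectors in one real parameter. Related encodings prove hardness for roots of succinctly given univariate polynomials [Plaisted, 1984; Perrucci and Sabia, 2007]. Adding coordinates at rapidly separating scales also resembles the construction of exponentially long Lasso paths by Mairal and Yu [2012]. Our contribution is to realize such an encoding in equation (3).

## 3 Inverting the Weiszfeld Map

The analysis has five parts:

1. Equation (3) is reduced to one variable.
2. Its solutions are counted from above.
3. The whole bad set is described.
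4. Data with exponentially many solutions are constructed.
5. The same construction gives NP-hardness.

### 3.1 Reduction to a Curve

Suppose that $\mathbf c$ is the image of some point outside $X$, and translate so that $\mathbf c=\mathbf 0$. Then $V=\operatorname{aff}X$ is a linear subspace. Let $P$ be the orthogonal projection onto $V$, and let $I=\{i:\mathbf x_i\neq\mathbf 0\}$.

Squared distances become affine functions once $\|\mathbf y\|^2$ is treated as an independent variable, and their $(q/2)$-th powers become concave. Accordingly, for $t\in\mathbb R$, $\mathbf v\in V$ and $i\in I$, put
$$\rho_i(t,\mathbf v)=t+(1-t)\|\mathbf x_i\|^2-2\mathbf x_i^\top\mathbf v,\qquad G_t(\mathbf v)=\sum_{i\in I}\xi_i\rho_i(t,\mathbf v)^{q/2}.$$
We consider $G_t$ on $\Omega_t=\{\mathbf v\in V:\rho_i(t,\mathbf v)>0\text{ for all }i\in I\}$.

**Lemma 2.** *There is an open interval $J\supset[0,1]$ such that, for $t\in J$, $G_t$ has exactly one critical point $\mathbf v(t)\in\Omega_t$. The function $\mathbf v(t)$ is real analytic. For $\mathbf y\notin X$ and $t=\|\mathbf y\|^2/(1+\|\mathbf y\|^2)$,*
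$$\mathbf T(\mathbf y)=\mathbf 0\iff(1-t)P\mathbf y=\mathbf v(t).$$

See Supplementary B.1 for the proof.

### 3.2 The Number of Preimages

A preimage in $V$ must satisfy $\|\mathbf v(t)\|^2=t(1-t)$. The curve continues to negative $t$, where this equation is impossible. Analyticity then leaves only finitely many solutions.

**Theorem 3 (Finiteness Theorem).** *Let $1\le q<2$ and $\mathbf c\in\mathbb R^d$.*

*(a) $\mathbf T^{-1}(\mathbf c)\cap\operatorname{aff}X$ is finite, and its points lie at distinct distances from $\mathbf c$.*

*(b) If $q$ is rational, this set has at most $\Gamma_q^{\,m}$ points, where $\Gamma_q$ depends only on $q$. One may take $\Gamma_1=64$.*

*(c) $\mathbf T^{-1}(\mathbf c)$ has Hausdorff dimension at most $d-\ell$.*

See Supplementary B.2 for the proof.

### 3.3 Structure of the Bad Set

**Theorem 4.** *$\mathcal B$ is closed and nowhere dense, and has Hausdorff dimension at most $d-\ell$. The set $\mathcal B\cap\operatorname{aff}X$ is countable.*

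See Supplementary B.3 for the proof. Thus the density mentioned in Section 1.2 never occurs. The set $\mathcal B$ can still be infinite. The next lemma controls how it accumulates.

**Lemma 5.** *If $\mathbf x_k\ne\mathbf M$, then $C_q(\mathbf T(\mathbf y))<C_q(\mathbf x_k)$ for every $\mathbf y\neq\mathbf x_k$ sufficiently close to $\mathbf x_k$.*

For a closed set $S$, put $S^{(0)}=S$ and let $S^{(\nu+1)}$ be the set of accumulation points of $S^{(\nu)}$.

**Theorem 6.** *Let the data be spanning. Let $k$ be the number of distinct values of $C_q$ at the non-optimal data points in the interior of $\operatorname{conv}X$. Then $\mathcal B^{(k+1)}=\varnothing$. For every $q$ and every $k\ge1$, there are planar data with this value of $k$ and $\mathcal B^{(k)}\neq\varnothing$.*

See Supplementary B.4 and B.5 for the proofs.

### 3.4 Exponentially Many Bad Starting Points

For $n\ge1$ and $\mathbf a\in\mathbb Z^n$, let $Z(\mathbf a)$ be the number of $\sigma\in\{\pm1\}^n$ with $\sum_ja_j\sigma_j=0$. Supplementary A defines weighted data $X(\mathbf a)\subset\mathbb R^{n+4}$ with a distinguished data point $\mathbf c$.

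The convex hull of these data is a pyramid. Its apex forces every solution of (3) to lie near a sphere. Groups of four points in its base force $y_j\approx K(1-y_{j-1}^2)$ for a large $K$, so that $y_1,\dots,y_n$ are close to $\pm1$. A final pair tests whether these signs balance $\mathbf a$.

**Lemma 7.** *The data $X(\mathbf a)$ are spanning, $\mathbf c\ne\mathbf M$, and every other data point lies on the boundary of the convex hull. The point $\mathbf c$ has at least $2Z(\mathbf a)$ preimages outside $X(\mathbf a)$, and it has none if $Z(\mathbf a)=0$.*

See Supplementary B.6 for the proof.

Let $N_q(m)$ be the supremum of the number of preimages outside $X$ of a non-optimal data point. The supremum is over all dimensions and all spanning weighted data with at most $m$ points.

**Theorem 8 (Counting Theorem).** *For every $1\le q<2$ and $m\ge13$,*
$$N_q(m)\ge2^{\lfloor(m-5)/4\rfloor},$$
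*and this many preimages occur for distinct points with unit weights. For rational $q$, $N_q(m)=2^{\Theta(m)}$.*

See Supplementary B.7 for the proof.

### 3.5 Deciding Whether the Singularity Can Occur

**Theorem 9.** *Fix a rational $q\in[1,2)$. Given spanning rational data with positive rational weights, it is NP-hard to decide whether $\mathcal B\setminus X\neq\varnothing$. It is also NP-hard to decide whether $\mathbf T(\mathbf y)\in X$ for some $\mathbf y\notin X$.*

See Supplementary B.8 for the proof. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test recognizes exactly those data sets on which the de-singularity step is unnecessary for all starts outside $X$.

## 4 Examples

### 4.1 The Six-Point Example

Lai et al. use the points $(\pm2,0),(\pm1,0),(0,\pm1)$ with unit weights. Here $\mathbf M=\mathbf 0$. The two interior data points have equal cost, so Theorem 6 gives $\mathcal B^{(2)}=\varnothing$. The horizontal axis is invariant, and the argument in Supplementary B.5 shows that $(\pm2,0)\in\mathcal B^{(1)}$. For every $q$, the bad set of this example is therefore closed and countably infinite, and its accumulation points form a discrete set.

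### 4.2 Short Windows in High Dimension

Their portfolio experiments have $m\le10$ and $d\ge23$. Whenever the points of a window are affinely independent, each is a vertex of the convex hull. Then $\mathcal B=X\setminus\{\mathbf M\}$, so in exact arithmetic the singularity arises only from starting at a data point.

## 5 Conclusions and Future Works

For spanning data, finitely many starts reach a data point within any given number of steps. Their number can be exponential after a single step, and their existence is NP-hard to decide.

These results concern exact arithmetic. The constructions use growing dimension, the unit-weight example has doubly exponential coordinates, and the reduction uses weights written in binary. We leave three questions open:

1. Is $N_q(m)=2^{O(m)}$ for irrational $q$?
2. Is the number of preimages polynomial in $m$ when $d$ is fixed?
3. Is $\mathcal B$ finite for almost all spanning data?

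# Supplementary Material

## A Additional Content: The Data Set $X(\mathbf a)$

Use the basis $\mathbf e_0,\dots,\mathbf e_{n+2},\mathbf e_*$ of $\mathbb R^{n+4}$, with coordinates $y_0,\dots,y_{n+2},y_*$. Fix a number $\beta\ge2$ that depends only on $q$. Set
$$A=1+\sum_j|a_j|,\qquad L=6\lceil2^{1/s}\rceil(n+5),\qquad K=AL^2,$$
$$\delta=\frac{1+\alpha}{2K},\qquad\mathbf b=\mathbf e_{n+2}-L\sum_{j=1}^na_j\mathbf e_j.$$
Let $H=C_0K^{C_0}$, where $C_0$ is a sufficiently large integer that depends only on $q$ and $\beta$.

For $2\le j\le n+2$, choose scales $r_j$ and weights $\omega_j>0$ such that, with $\mu_j=\omega_jr_j^{-s}$,
$$r_j\ge H^2,\qquad\mu_2\le H^{-s-1},\qquad\mu_{j+1}\le\frac{\mu_j}{Hr_j^2}\quad(j\le n+1). \tag{4}$$
Two such choices are made in B.7 and B.8. Put $r_j'=r_j-(1+\alpha)/r_j$ and $W_0=(1+\beta^2)^{1-\alpha}H^{-s}$.

Define $\gamma\in(0,H)$ by letting $\gamma/(H-\gamma)$ be the least number $2^i$, $i\in\mathbb Z$, that is at least $W_0(n+5)^s$. Then
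$$R:=\Big(\frac{\gamma}{(H-\gamma)W_0}\Big)^{1/s}\quad\text{satisfies}\quad n+5\le R\le L/6. \tag{5}$$

The $4n+6$ data points are as follows.

| Group | Points | Weight of each point |
|---|---|---|
| apex | $\mathbf 0$ | $1$ |
| target | $\mathbf c=\gamma\mathbf e_0$ | $1$ |
| $1$ | $\mathbf x^+=H(\mathbf e_0+\beta\mathbf e_1)$ | $1$ |
| $1$ | $\mathbf x^-=H(\mathbf e_0-\beta^{-1}\mathbf e_1)$ | $\beta^q$ |
| $j=2,\dots,n+1$ | $H\mathbf e_0\pm r_j\mathbf e_{j-1}+\delta\mathbf e_j$ and $H\mathbf e_0\pm r_j'\mathbf e_*-\delta\mathbf e_j$ | $\omega_j$ |
| $n+2$ | $H\mathbf e_0\pm r_{n+2}\mathbf b$ | $\omega_{n+2}$ |

The points of the numbered groups are called *base points*.

## B Proofs

### B.1 Proof of Lemma 2

For $i\in I$, we have $\rho_i(t,\mathbf 0)>0$ on $[0,1]$. Hence $\mathbf 0\in\Omega_t$ for all $t$ in some open interval $J\supset[0,1]$.

Since $\mathbf 0$ is the image of a point outside $X$, there are $\lambda_i>0$ with $\sum_{i\in I}\lambda_i\mathbf x_i=\mathbf 0$. Thus $\sum_{i\in I}\lambda_i\rho_i(t,\mathbf v)$ does not depend on $\mathbf v$, and each $\rho_i$ is bounded on $\Omega_t$. The $\mathbf x_i$ span $V$, so $\Omega_t$ is bounded. Therefore $G_t$ attains a maximum on $\overline{\Omega_t}$.

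Let $\mathbf v$ be a boundary point, and replace it by $(1-\epsilon)\mathbf v$. Each vanishing term of $G_t$ increases by a positive multiple of $\epsilon^{q/2}$, and there is at least one such term. The other terms change by $O(\epsilon)$. Since $q/2<1$, the point $\mathbf v$ is not a maximum. So $G_t$ has a critical point in $\Omega_t$.

On $\Omega_t$,
$$\nabla G_t=-q\sum_{i\in I}\xi_i\rho_i^{-\alpha}\mathbf x_i,\qquad\nabla^2G_t=-2q\alpha\sum_{i\in I}\xi_i\rho_i^{-\alpha-1}\mathbf x_i\mathbf x_i^\top.$$
The Hessian is negative definite on $V$, and $\Omega_t$ is convex. Hence the critical point is unique. It is analytic in $t$ by the analytic implicit function theorem.

Finally, let $\mathbf y\notin X$ and $t=\|\mathbf y\|^2/(1+\|\mathbf y\|^2)$. Then
$$\rho_i(t,(1-t)P\mathbf y)=(1-t)\|\mathbf y-\mathbf x_i\|^2>0.$$
So $(1-t)P\mathbf y\in\Omega_t$, and the gradient of $G_t$ there is $-q(1-t)^{-\alpha}\mathbf F(\mathbf y)$. The equivalence follows from (3). ∎

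### B.2 Proof of Theorem 3

The only data point that can belong to $\mathbf T^{-1}(\mathbf c)$ is $\mathbf c$ itself. We may therefore assume that there is a preimage outside $X$, and apply Lemma 2 with $\mathbf c=\mathbf 0$.

The function
$$h(t)=\|\mathbf v(t)\|^2-t(1-t)$$
is analytic on $J$ and positive on $J\setminus[0,1]$. It is not identically zero, so it has finitely many zeros in the compact interval $[0,1]$.

For a preimage $\mathbf y\notin X$ we have $(1-t)^2\|\mathbf y\|^2=t(1-t)$. Lemma 2 then gives
$$P\mathbf y=\frac{\mathbf v(t)}{1-t},\qquad\|\mathbf y-P\mathbf y\|^2=\frac{-h(t)}{(1-t)^2}. \tag{6}$$

**(a)** If $\mathbf y\in V$, then $h(t)=0$ and $t$ determines $\mathbf y$. Also, $\|\mathbf y\|$ determines $t$.

**(b)** Write $\alpha=u/v$ with positive integers $u,v$, and put $\Delta=v+2u$. Consider the real algebraic set in $V\times\mathbb R^m$ defined by
$$w_i^{\,v}\|\mathbf y-\mathbf x_i\|^{2u}=1\quad(1\le i\le m),\qquad\sum_i\xi_iw_i\mathbf x_i=\mathbf 0.$$
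Its points with all $w_i>0$ correspond bijectively to the preimages in $V\setminus X$. They form a relatively open subset, which is finite by (a). So each of them is a connected component.

A real algebraic set in $\mathbb R^N$ defined by polynomials of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{N-1}$ connected components [Milnor, 1964]. Here $N=\ell+m\le2m-1$. Including $\mathbf c$ itself, there are at most $(2\Delta)^{2m}$ preimages in $V$. For $q=1$ we have $\Delta=4$.

**(c)** By (6), all but finitely many preimages have the form
$$\mathbf y=\frac{\mathbf v(t)+\sqrt{-h(t)}\,\mathbf u}{1-t},\qquad h(t)<0,\quad\mathbf u\in V^\perp,\quad\|\mathbf u\|=1.$$
These points form a smooth image of a manifold of dimension $d-\ell$, which may be empty. ∎

### B.3 Proof of Theorem 4

Let $C^\circ=\min\{C_q(\mathbf x_i):\mathbf x_i\ne\mathbf M\}$, so that $C^\circ>C_q(\mathbf M)$. A bad orbit is eventually constant at a non-optimal data point. By (F2), all its costs are at least $C^\circ$. Any other orbit reaches $\mathbf M$ or avoids $X$, so it converges to $\mathbf M$ by (F3). Hence
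$$\mathbb R^d\setminus\mathcal B=\bigcup_{p\ge0}\{\mathbf y:C_q(\mathbf T^p(\mathbf y))<C^\circ\},$$
which is open by (F1).

The map $\mathbf T$ takes values in $\operatorname{aff}X$. By Theorem 3(a) and induction, $\mathbf T^{-p}(X)\cap\operatorname{aff}X$ is finite for each $p$. Thus $\mathcal B\cap\operatorname{aff}X$ is countable.

Since $\mathcal B=\mathbf T^{-1}(\mathcal B\cap\operatorname{aff}X)$, Theorem 3(c) shows that $\mathcal B$ has Hausdorff dimension at most $d-\ell<d$. Being closed with empty interior, it is nowhere dense. ∎

### B.4 Proof of Lemma 5

Put $\mathbf g=\nabla D_q(\mathbf x_k)$ and $\lambda=\|\mathbf y-\mathbf x_k\|^s/(q\xi_k)$. As $\mathbf y\to\mathbf x_k$, formula (2) gives $\mathbf T(\mathbf y)-\mathbf x_k=-\lambda(\mathbf g+o(1))$. Therefore
$$C_q(\mathbf T(\mathbf y))-C_q(\mathbf x_k)=-\lambda\|\mathbf g\|^2+\xi_k\lambda^q\|\mathbf g\|^q+o(\lambda).$$
By (F4), $\mathbf g\neq\mathbf 0$ if $q>1$, and $\|\mathbf g\|>\xi_k$ if $q=1$. In both cases the right side is negative for small $\lambda>0$. ∎

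### B.5 Proof of Theorem 6

**Upper bound.** We first show by induction that $\mathbf T(\mathcal B^{(\nu)})\subset\mathcal B^{(\nu)}$. This is clear for $\nu=0$. Suppose that distinct points of $\mathcal B^{(\nu)}$ converge to $\mathbf y$. Their images lie in $\mathcal B^{(\nu)}$ and converge to $\mathbf T(\mathbf y)$. By Theorem 3(a), only finitely many of them equal $\mathbf T(\mathbf y)$. Hence $\mathbf T(\mathbf y)\in\mathcal B^{(\nu+1)}$.

It follows that the orbit of a point of $\mathcal B^{(\nu)}$ ends at a non-optimal data point in $\mathcal B^{(\nu)}$.

Now let $\mathbf x\in X\cap\mathcal B^{(\nu+1)}$. Choose $\mathbf y\in\mathcal B^{(\nu)}\setminus X$ close enough to $\mathbf x$ for Lemma 5 to apply. Its orbit ends at some $\mathbf x'\in X\cap\mathcal B^{(\nu)}$. This point is interior to $\operatorname{conv}X$, because it is the image of a point outside $X$. Moreover,
$$C_q(\mathbf x')\le C_q(\mathbf T(\mathbf y))<C_q(\mathbf x).$$
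If $\mathcal B^{(k+1)}$ were nonempty, it would contain a data point. Repeating the argument would give $k+1$ non-optimal interior data points with distinct costs, a contradiction.

**Sharpness.** Take $(1,0),\dots,(k+1,0)$ and $(0,\pm1)$ with unit weights, and the origin with weight $\xi$. We have $\xi\|\mathbf M\|^q\le C_q(\mathbf 0)$, and the right side does not depend on $\xi$. So we can choose $\xi$ with $\|\mathbf M\|<1$.

By symmetry, $\mathbf M$ lies on the horizontal axis and $\mathbf T$ preserves this axis. The interior data points are $(1,0),\dots,(k,0)$. They are non-optimal, and their costs are distinct by strict convexity.

Identify the axis with $\mathbb R$. Let $f$ be the restriction of $\mathbf T$, and let $S=\mathcal B\cap\mathbb R$. We use the following fact: if $Q$ is compact and $g$ is continuous, then
$$g(Q)^{(\nu)}\subset g(Q^{(\nu)}). \tag{7}$$
This follows by induction on $\nu$. Lift a convergent sequence of distinct points of $g(Q)^{(\nu)}$ to $Q^{(\nu)}$, and pass to a convergent subsequence.

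We claim that $j\in S^{(j-1)}$ for $1\le j\le k+1$. This is clear for $j=1$. Assume it for some $j\le k$.

Since $S$ is countable, there are points $t>j+1$ outside $S$ arbitrarily close to $j+1$. For such a $t$, some $p$ satisfies $f^p(t)<1$, while $f^p(j+1)=j+1$. Thus $f^p([j+1,t])$ contains a neighborhood of $j$.

Put $Q=S\cap[j+1,t]$. Since $f^{-1}(S)=S$, the set $f^p(Q)$ agrees with $S$ near $j$. By (7), some $t'\in Q^{(j-1)}$ satisfies $f^p(t')=j$. In particular $t'\neq j+1$. Letting $t\downarrow j+1$ gives $j+1\in S^{(j)}$, which proves the claim. Hence $(k+1,0)\in\mathcal B^{(k)}$. ∎

### B.6 Proof of Lemma 7

We write $O^*(z)$ for a quantity of absolute value at most $CK^Cz$, where $C$ depends only on $q$ and $\beta$. The numbers $n,R,\|\mathbf b\|$ and $1/\delta$ are all at most $2K$. By the choice of $H$, we may assume that each term $O^*(1/H)$ below is at most $1/2$ in absolute value, and that $H\ge 4R$.

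The function $\mathbf F$ in (3) is defined outside $X\setminus\{\mathbf c\}$. Let $W(\mathbf y)$ be the sum of $\xi_i\|\mathbf y-\mathbf x_i\|^{-s}$ over the base points. Then
$$F_0(\mathbf y)=(H-\gamma)W(\mathbf y)-\gamma\|\mathbf y\|^{-s}.$$
Only base points contribute to the other coordinates of $\mathbf F$.

**Step 1: all zeros lie in a small ball.** By (5),
$$F_0(\mathbf y)=0\iff\|\mathbf y\|=R\,(W_0/W(\mathbf y))^{1/s}. \tag{8}$$
Group 1 contributes exactly $W_0$ to $W(\mathbf 0)$, and $\|\mathbf x^\pm\|\ge H$. Hence
$$W(\mathbf y)\ge W_0(1+\|\mathbf y\|/H)^{-s}. \tag{9}$$
A zero of $F_0$ therefore satisfies $\|\mathbf y\|\le R(1+\|\mathbf y\|/H)$, which gives $\|\mathbf y\|\le2R$.

The points with nonzero $*$-coordinate come in mirror pairs of equal weight. Each pair contributes to $F_*$ a term with the sign of $y_*$. So $F_*=0$ exactly when $y_*=0$. All zeros of $\mathbf F$ thus lie in
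$$U=\{\mathbf y:\|\mathbf y\|\le2R,\ y_*=0\}.$$
This set contains no base point.

**Step 2: the equations on $U$.** Let $\mathbf y\in U$. Put $N=\|\mathbf y-H\mathbf e_0\|^2\le4H^2$ and
$$\phi(\tau)=(1-\tau)^{-\alpha}=1+\alpha\tau+\tfrac12\alpha(1+\alpha)\tau^2+O(|\tau|^3)\qquad(|\tau|\le1/2).$$

*Group 1.* Let $\Lambda=H^2(1+\beta^2)$. Then $\|\mathbf y-\mathbf x^+\|^2=\Lambda(1-\tau_+)$ and $\beta^2\|\mathbf y-\mathbf x^-\|^2=\Lambda(1-\tau_-)$, where
$$\tau_+=\frac{2H(y_0+\beta y_1)-\|\mathbf y\|^2}{\Lambda},\qquad\tau_-=\frac{2H(\beta^2y_0-\beta y_1)-\beta^2\|\mathbf y\|^2}{\Lambda}.$$
Since $q+s=2$, the contribution of this group to $F_1$ is
$$H\beta\Lambda^{-\alpha}\big(\phi(\tau_+)-\phi(\tau_-)\big)=-\frac{2\alpha\beta(\beta^2-1)}{(1+\beta^2)^{1+\alpha}}H^{-s}\big(y_0-\theta y_1+O^*(1/H)\big), \tag{10}$$
where $\theta=2\beta/(\beta^2-1)\le4/3$.

*Group $j$, for $2\le j\le n+1$.* Write $r=r_j$, $r'=r_j'$ and $\Lambda=N+r^2+\delta^2=r^2(1+O(H^{-2}))$. The four squared distances are $\Lambda(1-\tau_\pm)$ and, twice, $\Lambda(1-\tau')$, where
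$$\tau_\pm=\frac{2(\delta y_j\pm ry_{j-1})}{\Lambda}=O^*(r^{-1}),\qquad\tau'=\frac{r^2-r'^2-2\delta y_j}{\Lambda}=O^*(r^{-2}).$$
Since $r^2-r'^2=2(1+\alpha)+O(r^{-2})$,
$$\phi(\tau_+)+\phi(\tau_-)-2\phi(\tau')=\frac{8\alpha\delta y_j-4\alpha(1+\alpha)}{\Lambda}+\frac{4\alpha(1+\alpha)r^2y_{j-1}^2}{\Lambda^2}+O^*(r^{-3}).$$
Multiply by $\omega_j\delta\Lambda^{-\alpha}$ and use $1+\alpha=2\delta K$. The contribution of the group to $F_j$ is
$$8\alpha\delta^2\mu_jr_j^{-2}\big(y_j-K(1-y_{j-1}^2)+O^*(1/H)\big). \tag{11}$$
Its contribution to $F_{j-1}$ is $\omega_jr\Lambda^{-\alpha}(\phi(\tau_+)-\phi(\tau_-))=O^*(\mu_j)$. It contributes to no other coordinate among $F_1,\dots,F_{n+2}$.

*Group $n+2$.* Write $r=r_{n+2}$, $\Lambda=N+r^2\|\mathbf b\|^2$ and $\tau=2r\,\mathbf b^\top\mathbf y/\Lambda$. The contribution orthogonal to $\mathbf e_0$ is
$$\omega_{n+2}r\Lambda^{-\alpha}\big(\phi(\tau)-\phi(-\tau)\big)\mathbf b=4\alpha\mu_{n+2}\|\mathbf b\|^{-s-2}\big(\mathbf b^\top\mathbf y+O^*(1/H)\big)\mathbf b. \tag{12}$$

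*Summing the groups.* For $1\le j\le n+2$, groups of index less than $j$ contribute nothing to $F_j$. Groups of larger index, if there are any, contribute $O^*(\mu_{j+1})$. By (4), this is absorbed in the error terms of (10) and (11). Also, (4) gives $W(\mathbf y)=W_0(1+O^*(1/H))$.

Together with (8), this shows that on $U$ the equation $\mathbf F(\mathbf y)=\mathbf 0$ is equivalent to
$$\begin{aligned}
\|\mathbf y\|&=R+E_0(\mathbf y),\\
y_0&=\theta y_1+E_1(\mathbf y),\\
y_j&=K(1-y_{j-1}^2)+E_j(\mathbf y)\qquad(2\le j\le n+1),\\
y_{n+2}&=L\textstyle\sum_{j=1}^na_jy_j+E_{n+2}(\mathbf y).
\end{aligned} \tag{13}$$
The functions $E_j$ are continuous on $U$ and are $O^*(1/H)$, so $|E_j|\le1/2$. Steps 3 and 4 use only $|E_j|\le1$. Put $\eta=1/(AL)$. By (5), $3R/K\le\eta$.

**Step 3: a zero gives balancing signs.** Let $\mathbf y\in U$ satisfy (13). For $1\le j\le n$,
$$|1-y_j^2|\le(2R+1)/K\le\eta.$$
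Hence $y_j\neq0$, and $\sigma_j=\operatorname{sgn}y_j$ satisfies $|y_j-\sigma_j|\le\eta$. The last equation of (13) gives
$$\Big|\sum_ja_j\sigma_j\Big|\le\frac{2R+1}{L}+A\eta\le\frac12+\frac1L<1.$$
The sum is an integer, so it is zero. Thus $\mathbf F$ has no zero when $Z(\mathbf a)=0$.

**Step 4: balancing signs give two zeros.** Let $\sum_{j\le n}a_j\sigma_j=0$, and choose either sign $\sigma_{n+1}$. Let $Q_\sigma$ be the box
$$|y_0|\le4,\quad|y_j-\sigma_j|\le\eta\ \ (1\le j\le n),\quad1\le\sigma_{n+1}y_{n+1}\le R+1,\quad|y_{n+2}|\le2,\quad y_*=0.$$
Since $R\ge n+5$, on this box
$$\Sigma(\mathbf y):=\sum_{j\ne n+1}y_j^2\le4n+20\le(R-1)^2-1. \tag{14}$$
In particular $Q_\sigma\subset U$. Define a continuous map $\mathbf y\mapsto\mathbf y'$ on $Q_\sigma$ by $y_*'=0$ and
$$\begin{aligned}
y_0'&=\theta y_1+E_1(\mathbf y),\\
y_j'&=\sigma_j\sqrt{1-(y_{j+1}-E_{j+1}(\mathbf y))/K}\qquad(1\le j\le n),\\
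y_{n+1}'&=\sigma_{n+1}\sqrt{(R+E_0(\mathbf y))^2-\Sigma(\mathbf y)},\\
y_{n+2}'&=L\textstyle\sum_{j=1}^na_jy_j+E_{n+2}(\mathbf y).
\end{aligned}$$
This map sends $Q_\sigma$ into itself:

- $|y_0'|\le8/3+1<4$.
- For $1\le j\le n$, the radicand is within $3R/K\le\eta$ of $1$, so $|y_j'-\sigma_j|\le\eta$.
- By (14), $1\le\sigma_{n+1}y_{n+1}'\le R+1$.
- Since the signs balance, $|y_{n+2}'|\le LA\eta+1=2$.

By Brouwer's theorem the map has a fixed point, and a fixed point satisfies (13). It is not a data point, because it lies in $U$ and has $y_1\ne0$. The $2Z(\mathbf a)$ boxes are disjoint, so they give $2Z(\mathbf a)$ distinct preimages of $\mathbf c$.

**Step 5: geometry and non-optimality.** The differences of data points span $\mathbf e_0$, $\mathbf e_1$, $\mathbf e_*$ and $\mathbf b$. They also span $\mathbf e_j$ for $2\le j\le n+1$, since the midpoints of the two pairs in group $j$ differ by $2\delta\mathbf e_j$. So the data are spanning.

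All data lie in the slab $0\le y_0\le H$, and only $\mathbf c$ is in its interior. Every other data point is therefore on the boundary of the convex hull.

At the target, $\nabla D_q(\mathbf c)=-q\mathbf F(\mathbf c)$. This is nonzero by Steps 1–3, because every zero of $\mathbf F$ has $y_1\neq0$. For $q>1$, (F4) gives $\mathbf c\neq\mathbf M$.

For $q=1$, (5) gives $\gamma\le HW_0R=\sqrt{1+\beta^2}\,R$. By (9),
$$\|\nabla D_1(\mathbf c)\|\ge F_0(\mathbf c)\ge\frac{H-\gamma}{H+\gamma}\sqrt{1+\beta^2}-1>1.$$
The last inequality holds for large $C_0$, since $\sqrt{1+\beta^2}\ge\sqrt5>2$. The target has weight $1$, so (F4) again gives $\mathbf c\ne\mathbf M$. ∎

### B.7 Proof of Theorem 8

Take $n=\lfloor(m-9)/4\rfloor$, $\mathbf a=\mathbf 0$ and $\beta=4^{1/q}$. Choose
$$\omega_j=1,\qquad r_2=H^{1+1/s},\qquad r_{j+1}=(Hr_j^{2+s})^{1/s}.$$
These satisfy (4), because $s\le1$. Since $Z(\mathbf 0)=2^n$, Lemma 7 gives at least $2^{n+1}=2^{\lfloor(m-5)/4\rfloor}$ preimages.

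All weights equal $1$ except that of $\mathbf x^-$, which is $4$. Replace $\mathbf x^-$ by four distinct points of unit weight, displaced from it very slightly along $\mathbf e_1$. This changes $E_0$ and $E_1$ by arbitrarily small amounts, uniformly on $U$, and leaves the other $E_j$ unchanged. So (13) holds with $|E_j|\le1$, and Step 4 of B.6 still applies.

The data remain spanning. The target remains non-optimal, because non-optimality in (F4) is a strict inequality. There are now $4n+9\le m$ points, all of unit weight.

For rational $q$, the upper bound is Theorem 3(b). ∎

### B.8 Proof of Theorem 9

The Partition problem asks whether $Z(\mathbf a)>0$ for an integer vector $\mathbf a$ written in binary. It is NP-complete [Karp, 1972].

Write $q=u/v$ with positive integers $u,v$. Take $\beta=2^v$, so that $\beta^q=2^u$, and choose
$$r_j=H^2,\qquad\omega_j=H^{-5j}.$$
These satisfy (4). All coordinates and weights of $X(\mathbf a)$ are then rational, with bit length polynomial in $n$ and $\log A$. The power of $2$ that defines $\gamma$ can be found in polynomial time: after raising both sides to the fixed power $2v$, each required comparison is between rational numbers. Thus $X(\mathbf a)$ is computable in polynomial time.

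If $Z(\mathbf a)>0$, Lemma 7 gives $\mathbf y\notin X$ with $\mathbf T(\mathbf y)=\mathbf c\neq\mathbf M$. Both questions in the theorem then have the answer yes.

Conversely, suppose that an orbit starts outside $X$ and reaches $X$. Its first point in $X$ is interior to the convex hull, so it is $\mathbf c$. Hence $\mathbf c$ has a preimage outside $X$, and Lemma 7 gives $Z(\mathbf a)>0$. ∎
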